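\documentclass{amsart}

\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\dmu}{\,\mathrm{d}\mu}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\title{Entropic supersolutions and hypercontractivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We introduce a cone of entropic supersolutions of $\partial_tu=Lu$ and prove that, for $1<p<q<\infty$, it is closed under $u\mapsto(e^{sL}u^{1/p})^q$ at the sharp hypercontractive time $s$ on Gauss space, on every sphere and on the discrete cube. In the last two settings ordinary supersolutions do not have this property. For a symmetric ergodic diffusion on a probability space, closure at a given exponential rate is shown to be equivalent to nonnegative curvature together with decay of the Fisher information at that rate.
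\end{abstract}

\maketitle

\section{Introduction}

Three classical Markov semigroups $P_s=e^{sL}$ will serve as our models. Each acts on a probability space $(E,\mu)$ of dimension $d\geq1$, and we write $c$ for its spectral gap.
\begin{itemize}
\item \emph{Gauss space}: $E=\mathbb{R}^d$ with the standard gaussian measure, $L=\Delta-x\cdot\nabla$ and $c=1$.
\item \emph{The sphere}: $E=\mathbb{S}^d$ with the uniform measure, $L=\Delta$ and $c=d$.
\item \emph{The discrete cube}: $E=\{-1,1\}^d$ with the uniform measure, $L=\sum_jL_j$ and $c=1$. Here $L_jf(x)=\frac12(f(x^j)-f(x))$, and $x^j$ is $x$ with its $j$th sign reversed.
\end{itemize}
Call $(p,q,s)$ \emph{admissible} if
\begin{equation}\label{e:time}
1<p<q<\infty\qquad\text{and}\qquad e^{2cs}=\frac{q-1}{p-1},
\end{equation}
and for $u\geq0$ put
\[
\widetilde u=\big(P_s[u^{1/p}]\big)^q.
\]
If $u$ also depends on a time $t$, this transformation is applied for each fixed $t$.

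Aoki, Bennett, Bez, Machihara, Matsuura and Shiraki \cite{ABBMMS} proved that on Gauss space, under polynomial growth conditions on $u^{1/p}$ and its derivatives, $\partial_tu\geq Lu$ implies $\partial_t\widetilde u\geq L\widetilde u$. They extended this formally to diffusions, with the curvature constant in place of $c$ in \eqref{e:time}. On the sphere that constant is $d-1$, so their time $s$ is too long, and it is infinite on the circle. The cube is excluded because its generator is not a diffusion. We reach the time \eqref{e:time} in all three models by enlarging the class of supersolutions.

Let $u(t)$, $t\geq0$, be nonnegative functions in $L^1(\mu)$. We call $u$ a \emph{supersolution} if $u(t+h)\geq P_hu(t)$ for all $t,h\geq0$; this is the integrated form of $\partial_tu\geq Lu$. We call $u$ an \emph{entropic supersolution} if
\begin{equation}\label{e:def}
\int e^{P_h\varphi}\,u(t)\dmu\leq\int e^{\varphi}\,u(t+h)\dmu
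\end{equation}
for all $t,h\geq0$ and all bounded measurable $\varphi$. Putting $P_h[e^\varphi]$ in place of $e^{P_h\varphi}$ would give back the first definition. Hence, by Jensen's inequality, every supersolution is an entropic supersolution.

\begin{theorem}\label{t:models}
Let $(p,q,s)$ be admissible.
\begin{enumerate}
\item[(i)] On Gauss space, the sphere and the discrete cube, if $u$ is an entropic supersolution, then so is $\widetilde u$.
\item[(ii)] On Gauss space, if $u$ is a supersolution, then so is $\widetilde u$. On the sphere and the discrete cube there is a positive solution of $\partial_tu=Lu$ for which $\widetilde u$ is not a supersolution.
\end{enumerate}
\end{theorem}

Nothing beyond integrability is asked of $u$. In particular, the gaussian case of (ii) is the closure property of \cite{ABBMMS} without its smoothness and growth hypotheses. (The proofs involve only two values of $t$ at once, so the choice of time interval is immaterial.) The rest of (ii) shows that a change of class is forced. Entropic supersolutions form a convex cone, and their name comes from Lemma \ref{l:entropy} below: the relative entropy of a solution with respect to $u(t)$ does not increase in time.

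Taking $\varphi=0$ in \eqref{e:def} produces a monotone quantity.

\begin{corollary}\label{c:mono}
In any of the three models, let $(p,q,s)$ be admissible and let $u$ be an entropic supersolution, for instance $u(t)=P_t[f^p]$ with $0\leq f\in L^p(\mu)$. Then
\begin{equation}\label{e:Q}
Q(t)=\int\big(P_s[u(t)^{1/p}]\big)^q\dmu
\end{equation}
is finite and nondecreasing. For the same $p,q$ and any smaller $s$, monotonicity fails for some bounded nonnegative solution $u$.
\end{corollary}

For $u(t)=P_t[f^p]$ with $f$ bounded, comparing $Q(0)$ with the limit of $Q$ at infinity gives
\begin{equation}\label{e:hyper}
\|P_sf\|_{L^q(\mu)}\leq\|f\|_{L^p(\mu)}.
\end{equation}
These inequalities are classical. They are due to Nelson \cite{Nelson} on Gauss space, to Weissler \cite{Weissler} and Mueller--Weissler \cite{MW} on spheres, and to Bonami \cite{Bonami} and Gross \cite{Gross} on the cube. Gaussian heat-flow proofs were given by Hu \cite{Hu} and Ledoux \cite{Ledoux}, and the use of closure properties to generate monotone quantities was developed by Bennett and Bez \cite{BB}. Since \cite{ABBMMS}, the gaussian monotonicity has been refined for restricted inputs: by Bez, Nakamura and Tsuji \cite{BNT} under semi-log-subharmonicity or semi-log-concavity, and by Nakamura and Tsuji \cite{NT} for even functions in the reverse range of exponents. To our knowledge, the monotonicity of $Q$ at the sharp time is new on the sphere and on the cube.

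For diffusions we can say exactly when each closure property holds. In the next statement $c$ is an arbitrary positive number, admissibility refers to this $c$, and $I$ is the Fisher information. Section \ref{s:abstract} contains the precise definitions.

\begin{theorem}\label{t:abstract}
Let $L$ be a symmetric ergodic diffusion on a probability space, let $c>0$, and consider the condition
\begin{equation}\label{e:Fisher}
I(P_hw)\leq e^{-2ch}I(w)\qquad\text{for all $h\geq0$ and all regular densities $w$.}
\end{equation}
\begin{enumerate}
\item[(i)] The map $u\mapsto\widetilde u$ preserves entropic supersolutions for all admissible $(p,q,s)$ if and only if $L$ is of curvature $0$ and \eqref{e:Fisher} holds.
\item[(ii)] Suppose $L$ is of curvature $0$. Then $Q$ is nondecreasing for all admissible $(p,q,s)$ and all nonnegative integrable solutions $u$ if and only if \eqref{e:Fisher} holds.
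\item[(iii)] The map $u\mapsto\widetilde u$ preserves supersolutions for all admissible $(p,q,s)$ if and only if $L$ is of curvature $c$. In this case the conditions in \textup{(i)} also hold.
\end{enumerate}
\end{theorem}

The sufficiency in (iii) is a rigorous version, for symmetric semigroups, of the formal argument in \cite{ABBMMS}. The necessity is akin to the characterisation of curvature by local hypercontractivity in \cite{BBG}. The main point is (i). In the notation of Bakry and \'Emery \cite{BE}, it relaxes the pointwise hypothesis $\Gamma_2\geq c\Gamma$ to
\[
\Gamma_2\geq0\qquad\text{and}\qquad\int e^\theta\,\Gamma_2(\theta)\dmu\geq c\int e^\theta\,\Gamma(\theta)\dmu\quad\text{for all }\theta.
\]
This strictly shortens the time $s$ on every closed connected manifold of nonnegative Ricci curvature.

Our proof borrows three ideas. The first is the duality between inequalities such as \eqref{e:hyper} and entropy inequalities, as in \cite{CCE}. The second is Schr\"odinger's interpolation $P_rf\cdot P_{s-r}g$; see \cite{Leonard} for a survey and \cite{CR,LL} for links with hypercontractivity. The third is to apply the semigroup to an entire curve of densities, as Otto and Westdickenberg \cite{OW} did for the Wasserstein distance. Contraction of the entropic cost under a pointwise curvature bound is proved in \cite{GLR}.

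Section \ref{s:abstract} proves Theorem \ref{t:abstract}. Section \ref{s:models} proves Theorem \ref{t:models} and Corollary \ref{c:mono}, with a separate two-point argument for the cube. Section \ref{s:further} contains some complements.

\section{The abstract argument}\label{s:abstract}

\subsection{Some preparation}
Let $(E,\mu)$ be a probability space and let $P_s=e^{sL}$ be a strongly continuous semigroup of self-adjoint, positivity preserving operators on $L^2(\mu)$ with $P_s1=1$. It extends to $L^1(\mu)$. We assume it is ergodic, meaning that $P_sf\to\int f\dmu$ in $L^2(\mu)$ as $s\to\infty$. From now on $\mathrm{d}\mu$ is omitted from integrals, and $p'=p/(p-1)$.

Let $\cB$ be the set of measurable functions bounded above and below by positive constants. A \emph{density} is a nonnegative function with integral $1$. We write
\[
H(w|u)=\int w\log\frac wu,\qquad H(w)=H(w|1),
\]
\[
D_h(w;u,v)=H(w|u)-H(P_hw|v).
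\]
For nonnegative $u,v\in L^1$, the notation $u\preceq_hv$ means that $\int e^{P_h\varphi}u\leq\int e^\varphi v$ for all bounded $\varphi$. Such relations may be added, and they persist if $u$ is decreased or $v$ is increased. Moreover $u\preceq_hP_hu$, and $u\preceq_hv\preceq_kz$ implies $u\preceq_{h+k}z$.

\begin{lemma}\label{l:entropy}
Let $u\in\cB$, and let $v\in L^1$ be bounded below by a positive constant. Then $u\preceq_hv$ if and only if $D_h(w;u,v)\geq0$ for every density $w\in\cB$.
\end{lemma}

\begin{proof}
We use the Gibbs inequality $\int\varphi w-H(w|u)\leq\log\int e^\varphi u$, which is an equality when $w$ is proportional to $e^\varphi u$.

Suppose that $D_h\geq0$. Given $\varphi$, take $w$ proportional to $e^{P_h\varphi}u$. Then
\[
\log\int e^{P_h\varphi}u=\int\varphi P_hw-H(w|u)\leq\int\varphi P_hw-H(P_hw|v)\leq\log\int e^\varphi v.
\]
Conversely, suppose $u\preceq_hv$. Given $w$, put $\varphi_m=\log(P_hw/\min(v,m))$. Then
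\[
\int\varphi_mP_hw-H(w|u)\leq\log\int e^{P_h\varphi_m}u\leq\log\int e^{\varphi_m}v.
\]
As $m\to\infty$, dominated convergence shows that the left side tends to $-D_h(w;u,v)$ and the right side tends to $0$.
\end{proof}

The next lemma reduces closure to an inequality for bounded functions. It will be used both for diffusions and for the cube.

\begin{lemma}\label{l:reduction}
Fix $1<p<q<\infty$ and $s>0$. Suppose that for all $h>0$, all $u,v\in\cB$ and all densities $\omega\in\cB$,
\begin{equation}\label{e:key}
\frac1qD_h(\omega;\widetilde u,\widetilde v)\geq\frac1pD_h(w;u,v),\qquad\text{where }w=u^{1/p}P_s\big[\omega\,\widetilde u^{-1/q}\big].
\end{equation}
Then $u\mapsto\widetilde u$ preserves entropic supersolutions.
\end{lemma}

\begin{proof}
Since $P_s$ is symmetric, $w$ is a density in $\cB$. By Lemma \ref{l:entropy}, therefore, $u\preceq_hv$ implies $\widetilde u\preceq_h\widetilde v$ when $u,v\in\cB$. Taking $v=P_hu$ and $\varphi=0$, and letting $h\to\infty$, we get $\int\widetilde u\leq(\int u)^{q/p}$. This extends to all nonnegative $u\in L^1$ by monotone approximation, so integrability is preserved.

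Now let $u\preceq_hv$ with $u,v\in L^1$ nonnegative. Put $u_\varepsilon=\min(u,1/\varepsilon)+\varepsilon$ and $v_\varepsilon=v+\varepsilon$. As $1\preceq_h1$, we have $u_\varepsilon\preceq_hv_\varepsilon$. Apply \eqref{e:key} to $u_\varepsilon$ and $\min(v_\varepsilon,m)$. The density $w$ does not depend on $m$, so monotone convergence gives \eqref{e:key} for $u_\varepsilon$ and $v_\varepsilon$. Lemma \ref{l:entropy} then yields $\widetilde{u_\varepsilon}\preceq_h\widetilde{v_\varepsilon}$.

As $\varepsilon\downarrow0$, the integrable functions $\widetilde{v_\varepsilon}$ decrease to $\widetilde v$. Also $\widetilde{u_\varepsilon}$ dominates the transform of $\min(u,1/\varepsilon)$, which increases to $\widetilde u$. Hence $\widetilde u\preceq_h\widetilde v$.
\end{proof}

Let $\mathbb{V}$ be the domain of $(-L)^{1/2}$ and let $\cA=\mathbb{V}\cap L^\infty$. We call $L$ a \emph{diffusion} if its Dirichlet form is strongly local and has a carr\'e du champ \cite{BGL,BH}. Thus there is a continuous, symmetric, nonnegative bilinear map $\Gamma:\mathbb{V}\times\mathbb{V}\to L^1$ which obeys the product and chain rules on $\cA$ and satisfies $\int\Gamma(f,g)=-\int fLg$ for $g$ in the domain of $L$. A diffusion is \emph{of curvature $\kappa$} if
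\[
\Gamma(P_hk)\leq e^{-2\kappa h}P_h\Gamma(k)\qquad(k\in\cA,\ h\geq0).
\]
For the Laplacian of a closed manifold, $\Gamma(k)=|\nabla k|^2$ and this condition is equivalent to $\mathrm{Ric}\geq\kappa$; see \cite{BGL}. For the rest of this section $L$ is a diffusion.

The differentiations below are justified as follows. If $f\in\cB$, then $P_rf$ has the same upper and lower bounds as $f$. By the spectral theorem, $r\mapsto P_rf$ is continuous from $[0,\infty)$ to $L^2$, and to $\mathbb{V}$ if $f\in\mathbb{V}$, and it is smooth from $(0,\infty)$ to the domain of $L$. Products, powers and logarithms of such curves are therefore $C^1$ in $L^2$ for $r>0$, and they are continuous in $\mathbb{V}$ wherever the curves themselves are.

A density is \emph{regular} if it lies in $\cA\cap\cB$. Its Fisher information and log-Sobolev deficit are
\[
I(w)=\int\frac{\Gamma(w)}w,\qquad\delta(w)=I(w)-2cH(w).
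\]
The function $i(h)=I(P_hw)$ is continuous and equals $-\frac{\mathrm d}{\mathrm dh}H(P_hw)$. Consequently \eqref{e:Fisher} is equivalent to
\begin{equation}\label{e:deficit}
\delta(P_hw)\leq\delta(w)\qquad\text{for all $h\geq0$ and all regular densities $w$,}
\end{equation}
since each says that $i'+2ci\leq0$ in the sense of distributions for every $w$.

\subsection{The closure property}
For admissible $(p,q,s)$, the function
\begin{equation}\label{e:alpha}
\alpha(r)=\frac1{1+(p-1)e^{2cr}}
\end{equation}
satisfies $\alpha(0)=1/p$, $\alpha(s)=1/q$ and $\alpha'=-2c\alpha(1-\alpha)$. The following identity is the heart of the paper. It needs no curvature assumption.

\begin{lemma}\label{l:identity}
Let $\alpha$ be given by \eqref{e:alpha}, or let $\alpha\equiv0$. Let $h\geq0$ and $f,F,g\in\cB$ with $\int gP_sf=1$. For $0\leq r\leq s$ put
\[
f_r=P_rf,\quad F_r=P_rF,\quad g_r=P_{s-r}g,\quad w_r=f_rg_r,\quad W_r=P_hw_r,
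\]
\[
\eta_r=\log f_r-\alpha(r)\log w_r,\qquad\xi_r=\log F_r-\alpha(r)\log W_r.
\]
Then $\Psi(r)=\int W_r\xi_r-\int w_r\eta_r$ is continuous on $[0,s]$. On $(0,s)$, suppressing $r$,
\begin{equation}\label{e:identity}
\begin{split}
\Psi'={}&\alpha(1-\alpha)\big[\delta(w)-\delta(P_hw)\big]\\
&+\int w\big[P_h\Gamma(\xi)-\Gamma(P_h\xi)\big]+\int w\,\Gamma(\eta-P_h\xi).
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
For $0<r<s$ both $w_r$ and $W_r$ are regular densities. Integrating by parts,
\[
\int W\frac{LF}F=\int W\,\Gamma(\log F-\log W,\log F).
\]
We substitute $\log F=\xi+\alpha\log W$ to obtain
\[
\int W\frac{LF}F=\int W\Gamma(\xi)-(1-2\alpha)\int\Gamma(\xi,W)-\alpha(1-\alpha)I(W).
\]
Since $\int\partial_rW=0$ and $-\alpha'=2c\alpha(1-\alpha)$, it follows that
\begin{equation}\label{e:anycurve}
\frac{\mathrm d}{\mathrm dr}\int W\xi=\int\xi\,\partial_rW-(1-2\alpha)\int\Gamma(\xi,W)+\int W\Gamma(\xi)-\alpha(1-\alpha)\delta(W).
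\end{equation}
So far the particular form of the curve of densities $W_r$ has not been used.

Next, $\partial_rw=gLf-fLg$ and $\log f-\log g=2\eta-(1-2\alpha)\log w$. Thus, for $k\in\cA$,
\[
\int k\,\partial_rw=-\int w\,\Gamma(k,\log f-\log g)=(1-2\alpha)\int\Gamma(k,w)-2\int w\,\Gamma(k,\eta).
\]
Take $k=P_h\xi$. Then $\int k\,\partial_rw=\int\xi\,\partial_rW$ and $\int\Gamma(k,w)=\int\Gamma(\xi,W)$, so \eqref{e:anycurve} becomes
\[
\frac{\mathrm d}{\mathrm dr}\int W\xi=\int wP_h\Gamma(\xi)-2\int w\,\Gamma(P_h\xi,\eta)-\alpha(1-\alpha)\delta(P_hw).
\]
The special case $h=0$, $F=f$ reads
\[
\frac{\mathrm d}{\mathrm dr}\int w\eta=-\int w\,\Gamma(\eta)-\alpha(1-\alpha)\delta(w).
\]
Subtracting and completing the square gives \eqref{e:identity}.
\end{proof}

Suppose now that $L$ is of curvature $0$ and \eqref{e:Fisher} holds. Then all three terms in \eqref{e:identity} are nonnegative, the first by \eqref{e:deficit}. For $\alpha$ as in \eqref{e:alpha} we have
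\begin{equation}\label{e:PsiD}
\Psi(r)=\alpha(r)\,D_h\big(w_r;f_r^{1/\alpha(r)},F_r^{1/\alpha(r)}\big).
\end{equation}
Choose $f=u^{1/p}$, $F=v^{1/p}$ and $g=\omega/P_sf$. Then $w_s=\omega$, and $\Psi(s)\geq\Psi(0)$ is precisely \eqref{e:key}. By Lemma \ref{l:reduction}, this proves the sufficiency in Theorem \ref{t:abstract}(i). The sufficiency in (ii) follows on taking $\varphi=0$ in \eqref{e:def}.

\subsection{Necessity}
Assume that entropic supersolutions are preserved for all admissible triples. Fix $p>1$, $h>0$, $k\in\cA$ and a regular density $w$. Define
\[
u(t)=\begin{cases}(P_tw)\exp(pP_{h-t}k)&\text{if }0\leq t\leq h,\\ P_{t-h}u(h)&\text{if }t>h.\end{cases}
\]
If $t+\tau\leq h$, then testing $P_tw\preceq_\tau P_{t+\tau}w$ with $\varphi+pP_{h-t-\tau}k$ shows that $u(t)\preceq_\tau u(t+\tau)$. By transitivity, $u$ is an entropic supersolution.

Put $f=u(0)^{1/p}$ and $F=u(h)^{1/p}$. Define $\eta_r$, $\xi_r$ and $\Psi$ as in Lemma \ref{l:identity}, but using the constant curves $w_r=w$ and $W_r=P_hw$. Then $\xi_0=k$ and $\eta_0=P_hk$, so $\Psi(0)=0$. Our assumption, applied to the triple $(p,1/\alpha(r),r)$, gives $\Psi(r)\geq0$ by \eqref{e:PsiD} and Lemma \ref{l:entropy}.

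Apply \eqref{e:anycurve} to each of the two terms of $\Psi$ and let $r\downarrow0$. The terms containing $1-2\alpha$ cancel, and we are left with
\[
0\leq\Psi'(0+)=\frac{\delta(w)-\delta(P_hw)}{pp'}+\int w\big[P_h\Gamma(k)-\Gamma(P_hk)\big].
\]
Taking $k=0$ gives \eqref{e:deficit}. Replacing $k$ by $Nk$ and letting $N\to\infty$ shows that the last integral is nonnegative. For a measurable set $A$ we may take $w$ proportional to $\varepsilon+P_\varepsilon1_A$ and let $\varepsilon\to0$. Hence $\Gamma(P_hk)\leq P_h\Gamma(k)$, which completes the proof of (i).

For (ii), let $\Lambda_w(r)=\log\|P_r[w^{1/p}]\|_{1/\alpha(r)}$, where $w$ is a regular density. Then $\Lambda_w(0)=0$, and differentiating as in \cite{Gross} gives
\[
\Lambda_w'(0+)=-\alpha'(0)H(w)-\int\Gamma(w^{1/p'},w^{1/p})=-\frac{\delta(w)}{pp'}.
\]
Monotonicity of $Q$ for $u(t)=P_tw$ implies $\Lambda_w\leq\Lambda_{P_hw}$, and \eqref{e:deficit} follows.

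\subsection{Ordinary supersolutions}
The map $u\mapsto\widetilde u$ is order preserving. Apart from integrability, preservation of supersolutions therefore amounts to
\begin{equation}\label{e:pointwise}
\big(P_h[(P_sf)^q]\big)^{1/q}\leq P_s\big[(P_h[f^p])^{1/p}\big]\qquad(0\leq f\in L^p,\ h\geq0).
\end{equation}

Suppose that \eqref{e:pointwise} holds for one admissible triple. For $k\in\cA$ write
\[
V_hk=P_h[k^2]-(P_hk)^2=2\int_0^hP_\tau\Gamma(P_{h-\tau}k)\,\mathrm d\tau.
\]
Expanding \eqref{e:pointwise} to second order at $f=1+\varepsilon k$ gives $(q-1)V_hP_sk\leq(p-1)P_sV_hk$. Since $V_hk/(2h)\to\Gamma(k)$ in $L^1$ as $h\to0$, we obtain
\begin{equation}\label{e:necessary}
\Gamma(P_sk)\leq e^{-2cs}P_s\Gamma(k).
\end{equation}
Letting $s$ vary proves the necessity in (iii).

Conversely, let $L$ be of curvature $c$. We first derive, in the present generality, the familiar bound
\begin{equation}\label{e:loggrad}
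\frac{\Gamma(P_sf)}{P_sf}\leq e^{-2cs}P_s\Big[\frac{\Gamma(f)}f\Big]\qquad(f\in\cA\cap\cB).
\end{equation}
Use Lemma \ref{l:identity} with $\alpha\equiv0$ and $F=f$, so that $\xi_r=\eta_r=\log f_r$ and
\[
\Psi'\geq(1-e^{-2ch})\int wP_h\Gamma(\eta).
\]
The function $A(r)=\int g_r\Gamma(f_r)/f_r$ is continuous on $[0,s]$. For $0<r<s$,
\[
\lim_{h\to0}\frac{\Psi(r)}h=-\int\Gamma(w_r,\eta_r)=-A(r)+\int gLP_sf.
\]
Fatou's lemma now gives $A(r_1)-A(r_2)\geq2c\int_{r_1}^{r_2}A(r)\,\mathrm dr$ for $0<r_1<r_2<s$. Hence $A(s)\leq e^{-2cs}A(0)$, and this is \eqref{e:loggrad} because $g$ is arbitrary up to normalisation. Integrating \eqref{e:loggrad} gives \eqref{e:Fisher}. So the conditions in (i) hold, and in particular $u\mapsto\widetilde u$ preserves integrability.

What remains is the computation of \cite{ABBMMS} in weak form. For $f\in\cB$ let $v=(P_t[f^p])^{1/p}$ and $z=P_sv$. For $t>0$ and $k\in\cA$ the chain rule gives
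\[
\int k\,\partial_tv=-\int\Gamma(k,v)+(p-1)\int k\frac{\Gamma(v)}v.
\]
Replace $k$ by $P_sk$, where $k\geq0$, and use \eqref{e:loggrad} and \eqref{e:time}. This yields
\[
\int k\,\partial_tz\geq-\int\Gamma(k,z)+(q-1)\int k\frac{\Gamma(z)}z.
\]
With $k=qz^{q-1}P_{h-t}\zeta$ and $\zeta\in\cB$, the last inequality says that $t\mapsto\int z^qP_{h-t}\zeta$ is nondecreasing on $[0,h]$. This proves \eqref{e:pointwise} for $f\in\cB$. The general case follows by monotone approximation, and the proof of Theorem \ref{t:abstract} is complete.

\section{The three models}\label{s:models}

\subsection{Proof of Theorem \ref{t:models} on Gauss space and the sphere}
On Gauss space $\nabla P_sk=e^{-s}P_s\nabla k$, so $L$ is of curvature $1$ and both assertions follow from Theorem \ref{t:abstract}.

For the sphere we use the following estimate of Ji \cite[Theorem 2.3]{Ji}, which refines the constant $d\kappa/(d-1)$ of Bakry and \'Emery \cite{BE}. The short proof is included for completeness.

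\begin{lemma}\label{l:Ji}
Let $L$ be the Laplacian of a closed connected $d$-dimensional Riemannian manifold with $\mathrm{Ric}\geq\kappa\geq0$ and first nonzero eigenvalue $\lambda_1$, and let $\mu$ be the normalised volume. Then \eqref{e:Fisher} holds with
\begin{equation}\label{e:Ji}
c=\frac{(4d-1)\lambda_1+d(d-1)\kappa}{d(d+2)}.
\end{equation}
\end{lemma}

\begin{proof}
Since $P_hw$ is smooth for $h>0$, we may assume $w=e^\theta$ is smooth. Write $\langle\cdot\rangle$ for integration against $w\dmu$. By Bochner's formula, the derivative of $I(P_hw)$ at $h=0$ is $-2J$, where $J=\langle|\nabla^2\theta|^2+\mathrm{Ric}(\nabla\theta,\nabla\theta)\rangle$. We must show that $J\geq cI(w)$.

Put $a=\langle\nabla^2\theta(\nabla\theta,\nabla\theta)\rangle$ and $b=\langle|\nabla\theta|^4\rangle$. Integration by parts gives $\langle|\nabla\theta|^2\Delta\theta\rangle=-2a-b$. The integrated Bochner formula for $\sqrt w$ gives
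\[
M:=4\int(\Delta\sqrt w)^2=\big\langle(\Delta\theta+\tfrac12|\nabla\theta|^2)^2\big\rangle=J+a+\tfrac14b.
\]
It follows that $\langle(\Delta\theta)^2\rangle=J+3a+b$. Also $M\geq\lambda_1I(w)$ by the spectral theorem.

If $d=1$, then $a=-2a-b$, and so $J=M+b/12\geq\lambda_1I(w)$. If $d\geq2$, apply $d|T|^2\geq(\operatorname{tr}T)^2$ to $T=\nabla^2\theta-\frac1{2(d-1)}\nabla\theta\otimes\nabla\theta$ and integrate. The result is
\[
d\kappa I(w)\leq(d-1)J-\frac{4d-1}{d-1}\big(a+\tfrac14b\big).
\]
Since $a+\frac14b=M-J\geq\lambda_1I(w)-J$, this rearranges to $J\geq cI(w)$.
\end{proof}

On $\mathbb{S}^d$ we have $\kappa=d-1\geq0$ and $\lambda_1=d$, so \eqref{e:Ji} gives $c=d$. Theorem \ref{t:models}(i) now follows from Theorem \ref{t:abstract}(i).

For (ii), suppose \eqref{e:pointwise} held for $f=1+\varepsilon x_1$ and all small $\varepsilon$. Then \eqref{e:necessary} would hold with $k=x_1$. As $P_sx_1=e^{-ds}x_1$ and $\Gamma(x_1)=1-x_1^2$, this would mean $P_s[x_1^2]\leq x_1^2$, which is false near $\{x_1=0\}$.

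\subsection{A two-point inequality}
For the cube, the part of \eqref{e:identity} is played by the next two lemmas.

\begin{lemma}\label{l:G}
For $\sigma,\tau\in\mathbb{R}$ and $|\beta|\leq1$,
\[
G:=\sinh^2\sigma\cosh\tau+\tau\sinh\tau-\beta(\sigma+\sinh\sigma\cosh\sigma)\sinh\tau-(1-\beta^2)\sigma\sinh\sigma\geq0.
\]
\end{lemma}

\begin{proof}
Changing the sign of $\beta$ together with that of $\sigma$ or of $\tau$ leaves $G$ unchanged, and the case $\sigma=0$ is clear. So assume $\sigma>0$ and $\tau\geq0$.

First let $\beta=1$ and $\ell=\tau-\sigma$, so that $G=\ell\sinh\tau-\sinh\sigma\sinh\ell$. If $\ell\geq0$, then $G\geq0$ because $\sinh\tau\geq\sinh\sigma\cosh\ell$ and $\ell\cosh\ell\geq\sinh\ell$. If $\ell<0$, then $G\geq0$ because $\sinh\tau\leq\sinh\sigma$ and $|\ell|\leq\sinh|\ell|$.

In general put $y=\sinh\tau$ and $y_0=2\sigma\sinh\sigma/(\sigma+\sinh\sigma\cosh\sigma)$. As a function of $\beta\in\mathbb{R}$, $G$ is a convex quadratic with its minimum at $y/y_0$. If $y\geq y_0$, the minimum over $[-1,1]$ is at $\beta=1$ and we are done. If $0\leq y\leq y_0$, the minimum equals
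\[
\sqrt{1+y^2}\,\sinh^2\sigma+y\arsinh y-\Big(1+\frac{y^2}{y_0^2}\Big)\sigma\sinh\sigma.
\]
This is a concave function of $y^2$. Indeed, the derivative of $y\arsinh y$ with respect to $y^2$ is $\frac12(y^{-1}\arsinh y+(1+y^2)^{-1/2})$, which is decreasing. The function is nonnegative at $y=0$ since $\sinh\sigma\geq\sigma$, and at $y=y_0$ by the case $\beta=1$. Hence it is nonnegative in between.
\end{proof}

Let $\iota(m)=m\artanh m$, which is a convex function on $(-1,1)$.

\begin{lemma}\label{l:twopoint}
Let $(p,q,s)$ be admissible with $c=1$, and let $a,b\in\mathbb{R}$. Let $m$ and $n$ be the means of $x$ and $y$ under the probability measure on $\{-1,1\}^2$ proportional to $e^{ax+by}(1+e^{-s}xy)$. Then
\[
\frac1p\,\iota(m)+\frac1{q'}\,\iota(n)\leq am+bn.
\]
\end{lemma}

\begin{proof}
For $0\leq r\leq s$ define $a_r$ and $b_r$ by
\[
\tanh a_r=e^{-r}\tanh a,\qquad\tanh b_r=e^{-(s-r)}\tanh b.
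\]
Put $\sigma=a_r+b_r$, $\tau=a_r-b_r$ and $\beta=2\alpha(r)-1$, with $\alpha$ as in \eqref{e:alpha}. Summing over $y$ shows that the law of $x$ is proportional to $e^{(a+b_0)x}$. Thus $m=\tanh\sigma(0)$, and similarly $n=\tanh\sigma(s)$. The function
\[
K(r)=(a_r-\alpha\sigma)\tanh\sigma=\tfrac12(\tau-\beta\sigma)\tanh\sigma
\]
therefore has $K(0)=am-\iota(m)/p$ and $K(s)=\iota(n)/q'-bn$.

From $\partial_ra_r=-\frac12\sinh2a_r$ and $\partial_rb_r=\frac12\sinh2b_r$, and the equation for $\alpha$, we get
\[
\sigma'=-\cosh\sigma\sinh\tau,\qquad\tau'=-\sinh\sigma\cosh\tau,\qquad\beta'=-(1-\beta^2).
\]
Consequently
\[
-2K'\cosh\sigma=(\tau-\beta\sigma)\sinh\tau-(\tau'-\beta'\sigma-\beta\sigma')\sinh\sigma=G.
\]
By Lemma \ref{l:G}, $K(s)\leq K(0)$, as required.
\end{proof}

\subsection{Proof of Theorem \ref{t:models} on the discrete cube}
For positive densities $w$ and $\omega$, consider the entropic cost in its dual form,
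\[
\mathcal{C}(w,\omega)=\sup_{\phi,\psi}\Big\{\int w\phi+\int\omega\psi-\log\int e^\phi P_s[e^\psi]\Big\},
\]
and put
\[
\mathcal{R}(w,\omega)=\mathcal{C}(w,\omega)-\frac1pH(w)-\frac1{q'}H(\omega).
\]
The kernel $\prod_j(1+e^{-s}x_jy_j)$ of $P_s$ is positive. Modulo the addition of constants to $\phi$ and $\psi$, the expression in braces therefore has negative definite hessian and tends to $-\infty$ at infinity. It has a unique maximiser, which depends smoothly on $(w,\omega)$ by the implicit function theorem. Under the normalisation $\int e^\phi P_s[e^\psi]=1$, the maximiser is characterised by the critical point equations
\begin{equation}\label{e:system}
w=e^\phi P_s[e^\psi],\qquad\omega=e^\psi P_s[e^\phi].
\end{equation}

We claim that
\begin{equation}\label{e:R}
\mathcal{R}(P_hw,P_h\omega)\leq\mathcal{R}(w,\omega)\qquad(h\geq0).
\end{equation}
By the semigroup property it suffices to consider the derivative at $h=0$. With $\phi,\psi$ as in \eqref{e:system}, this derivative is
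\begin{equation}\label{e:sum}
\sum_{j=1}^d\Big(\int wL_j\phi+\int\omega L_j\psi-\frac1p\int wL_j\log w-\frac1{q'}\int\omega L_j\log\omega\Big).
\end{equation}
Let $(X,Y)$ have density $e^{\phi(x)+\psi(y)}\prod_j(1+e^{-s}x_jy_j)$ with respect to $\mu\otimes\mu$. By \eqref{e:system}, its marginal densities are $w$ and $\omega$.

Fix $j$ and write $L_j\phi(x)=-ax_j$ and $L_j\psi(y)=-by_j$, where $a$ and $b$ depend only on the other coordinates. Conditionally on $Z=(X_i,Y_i)_{i\neq j}$, the pair $(X_j,Y_j)$ has the law in Lemma \ref{l:twopoint}. If $m=\mathbb{E}[X_j\,|\,Z]$ and $n=\mathbb{E}[Y_j\,|\,Z]$, then
\[
\int wL_j\phi+\int\omega L_j\psi=-\mathbb{E}[am+bn].
\]
Moreover, by Jensen's inequality,
\[
-\int wL_j\log w=\mathbb{E}\,\iota\big(\mathbb{E}[X_j\,|\,(X_i)_{i\neq j}]\big)\leq\mathbb{E}\,\iota(m),
\]
and likewise $-\int\omega L_j\log\omega\leq\mathbb{E}\,\iota(n)$. Lemma \ref{l:twopoint} shows that every summand in \eqref{e:sum} is nonpositive, which proves \eqref{e:R}.

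Now let $u,v,\omega,w$ be as in \eqref{e:key}. The functions $e^\phi=u^{1/p}$ and $e^\psi=\omega\widetilde u^{-1/q}$ solve \eqref{e:system}, so
\[
\mathcal{R}(w,\omega)=\frac1qH(\omega|\widetilde u)-\frac1pH(w|u).
\]
Testing the supremum with $e^\phi=v^{1/p}$ and $e^\psi=(P_h\omega)\widetilde v^{-1/q}$ gives
\[
\mathcal{R}(P_hw,P_h\omega)\geq\frac1qH(P_h\omega|\widetilde v)-\frac1pH(P_hw|v).
\]
Thus \eqref{e:R} implies \eqref{e:key}, and Theorem \ref{t:models}(i) follows from Lemma \ref{l:reduction}.

For (ii), let $f=1+\varepsilon x_1$ and $N_pf=\frac1pf^{1-p}L[f^p]$. Differentiating \eqref{e:pointwise} at $h=0$ would give $N_qP_sf\leq P_sN_pf$. However,
\[
N_pf=-\varepsilon x_1+(p-1)\varepsilon^2-\tfrac13(p-1)(2p-1)\varepsilon^3x_1+O(\varepsilon^4),
\]
and so, by \eqref{e:time},
\[
P_sN_pf-N_qP_sf=\tfrac23(p-1)(q-p)e^{-s}\varepsilon^3x_1+O(\varepsilon^4).
\]
This is negative when $x_1=-1$ and $\varepsilon>0$ is small. Hence $\widetilde u$ is not a supersolution when $u(t)=P_t[f^p]$.

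\subsection{Proof of Corollary \ref{c:mono}}
We have $Q(t)=\int\widetilde u(t)$, and $\widetilde u$ is an entropic supersolution by Theorem \ref{t:models}. So $Q$ is finite, and it is nondecreasing by \eqref{e:def} with $\varphi=0$.

Suppose that, for some $s\geq0$, $Q$ is nondecreasing for all bounded nonnegative solutions. Letting $t\to\infty$ gives \eqref{e:hyper} for bounded $f\geq0$, and hence for all $f\in L^p$. In each model $Lx_1=-cx_1$. Expanding \eqref{e:hyper} to second order at $f=1+\varepsilon x_1$ yields $(q-1)e^{-2cs}\leq p-1$, so $s$ is at least the time in \eqref{e:time}.

\section{Further remarks}\label{s:further}

By Theorem \ref{t:abstract} and Lemma \ref{l:Ji}, entropic supersolutions are preserved and $Q$ is nondecreasing on every closed connected manifold with $\mathrm{Ric}\geq\kappa\geq0$, with $c$ given by \eqref{e:Ji}. This constant always exceeds $\kappa$. If $\kappa>0$, the Lichnerowicz bound $\lambda_1\geq d\kappa/(d-1)$ gives $c\geq d\kappa/(d-1)$. If $\kappa=0$, as on a flat torus, then $c$ is still positive.

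The closure property says more than the monotonicity of $Q$. Suppose it holds, let $u(t)\in\cB$ be an entropic supersolution, and put $\omega(t)=\widetilde u(t)/Q(t)$. Lemma \ref{l:entropy} with $w=\omega(t)$ gives
\[
\log\frac{Q(t+h)}{Q(t)}\geq H\big(P_h\omega(t)\,\big|\,\omega(t+h)\big).
\]
Thus the growth of $Q$ controls the failure of $\omega$ to solve the equation. In particular, $Q$ is constant on an interval only if $\widetilde u$ is an exact solution there.

Finally, \cite{ABBMMS} also records formal closure properties for $q<p<1$, corresponding to reverse hypercontractivity. For nonzero exponents in that range the factor $\alpha(1-\alpha)$ in \eqref{e:identity} is negative, so the three terms no longer share a sign. Our argument does not cover those exponents.

\begin{thebibliography}{99}

\bibitem{ABBMMS} Y. Aoki, J. Bennett, N. Bez, S. Machihara, K. Matsuura, S. Shiraki, \emph{A supersolutions perspective on hypercontractivity}, arXiv:1905.07911.

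\bibitem{BBG} D. Bakry, F. Bolley, I. Gentil, \emph{Dimension dependent hypercontractivity for Gaussian kernels}, arXiv:1003.5072.

\bibitem{BE} D. Bakry, M. \'Emery, \emph{Diffusions hypercontractives}, S\'eminaire de Probabilit\'es XIX, Lecture Notes in Math. 1123, Springer, 1985, 177--206.

\bibitem{BGL} D. Bakry, I. Gentil, M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.

\bibitem{BB} J. Bennett, N. Bez, \emph{Generating monotone quantities for the heat equation}, arXiv:1509.01949.

\bibitem{BNT} N. Bez, S. Nakamura, H. Tsuji, \emph{Stability of hypercontractivity, the logarithmic Sobolev inequality, and Talagrand's cost inequality}, arXiv:2201.12478.

\bibitem{Bonami} A. Bonami, \emph{\'Etude des coefficients de Fourier des fonctions de $L^p(G)$}, Ann. Inst. Fourier 20 (1970), 335--402.

\bibitem{BH} N. Bouleau, F. Hirsch, \emph{Dirichlet Forms and Analysis on Wiener Space}, de Gruyter, 1991.

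\bibitem{CCE} E. Carlen, D. Cordero-Erausquin, \emph{Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities}, Geom. Funct. Anal. 19 (2009), 373--405.

\bibitem{CR} G. Conforti, L. Ripani, \emph{Around the entropic Talagrand inequality}, arXiv:1809.02062.

\bibitem{GLR} I. Gentil, C. L\'eonard, L. Ripani, \emph{About the analogy between optimal transport and minimal entropy}, arXiv:1510.08230.

\bibitem{Gross} L. Gross, \emph{Logarithmic Sobolev inequalities}, Amer. J. Math. 97 (1975), 1061--1083.

\bibitem{Hu} Y. Hu, \emph{A unified approach to several inequalities for Gaussian and diffusion measures}, S\'eminaire de Probabilit\'es XXXIV, Lecture Notes in Math. 1729, Springer, 2000, 329--335.

\bibitem{Ji} S. Ji, \emph{Bounds for the optimal constant of the Bakry--\'Emery $\Gamma_2$ criterion inequality on $\mathbb{R}P^{d-1}$}, arXiv:2408.13954.

\bibitem{Ledoux} M. Ledoux, \emph{Remarks on Gaussian noise stability, Brascamp--Lieb and Slepian inequalities}, Geometric Aspects of Functional Analysis, Lecture Notes in Math. 2116, Springer, 2014, 309--333.

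\bibitem{Leonard} C. L\'eonard, \emph{A survey of the Schr\"odinger problem and some of its connections with optimal transport}, Discrete Contin. Dyn. Syst. 34 (2014), 1533--1574.

\bibitem{LL} B. Li, J. Lu, \emph{Space-time log-Sobolev inequality and hypocoercive hypercontractivity for underdamped Langevin dynamics}, arXiv:2605.25083.

\bibitem{MW} C. Mueller, F. Weissler, \emph{Hypercontractivity for the heat semigroup for ultraspherical polynomials and on the $n$-sphere}, J. Funct. Anal. 48 (1982), 252--283.

\bibitem{NT} S. Nakamura, H. Tsuji, \emph{The functional volume product under heat flow}, arXiv:2401.00427.

\bibitem{Nelson} E. Nelson, \emph{The free Markoff field}, J. Funct. Anal. 12 (1973), 211--227.

\bibitem{OW} F. Otto, M. Westdickenberg, \emph{Eulerian calculus for the contraction in the Wasserstein distance}, SIAM J. Math. Anal. 37 (2005), 1227--1255.

\bibitem{Weissler} F. Weissler, \emph{Logarithmic Sobolev inequalities and hypercontractive estimates on the circle}, J. Funct. Anal. 37 (1980), 218--234.

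\end{thebibliography}

\end{document}
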